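# Mask Depth and the Size of Symbolic Representations for Planning with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract subgoal options, which overwrite some factors of the state and preserve the rest, admit a finite symbolic representation for open-loop planning. We ask how many symbols are needed when the agent also consults them during execution. We allow arbitrary preconditions, and assume that the start and effect distributions have bounded density with respect to a product measure. For a fixed number of factors, polynomially many propositions support near-optimal finite-horizon planning for each goal they can express. A finite vocabulary that is approximately Markov also exists, but its worst-case size is far larger. For every family of option masks, we determine the level of the Ackermann hierarchy at which that size lies. It equals a combinatorial invariant of the family, which we call its *depth*.

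## Introduction

Konidaris, Kaelbling, and Lozano-Pérez (2014) derived a symbolic representation from an agent's actions. Their construction applies to *abstract subgoal options*, each of which resets the variables in its *mask* and leaves the others alone. They showed that only finitely many symbols are reachable, however complicated the preconditions and effects may be.

That result concerns plans fixed in advance. An agent that can evaluate its symbols may instead place its base, try a grasp, check whether the next option is executable, and then decide which of the two to redo. Such checks expose information that open-loop symbols omit. Suppose that two options redraw $a$ and $b$ uniformly from $[0,1]$, and a third requires $a<b$. Redrawing $b$ enables the third option with probability $1-a$. No finite vocabulary containing that precondition can therefore predict its own next value exactly.

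We ask *how many symbols are needed to do so approximately, and which property of the actions governs that number*. We assume that the start and effect distributions have bounded density with respect to a product measure, as they do whenever they are independent across factors. Our bounds depend on neither the dimension of the factors nor the complexity of the preconditions.

The answer depends on the order of two quantifiers. If, for each goal, predictions must be accurate at most states, then polynomially many propositions suffice for a fixed number of factors, and they yield near-optimal policies (Theorem 1). If, at most states, predictions must be accurate for all goals, then the symbolic state must be approximately Markov. This is achievable too (Theorem 2). Our main result is that *the worst-case size of such a vocabulary lies exactly at the level of the Ackermann hierarchy given by the depth of the masks* (Theorems 2 and 3). Nested masks give a bounded number of exponentials, depth two gives towers, and depth three gives iterated towers. Every depth occurs.

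## Background and Setting

### Abstract Subgoal Options

Let $F$ be a set of $n$ factors and $\mathcal M$ a family of nonempty subsets of $F$, the masks. Variables modified by the same options form a single factor, so distinct factors belong to different sets of masks. The state space is $S=\prod_{f\in F}S_f$, where each $S_f$ lies in a Euclidean space of any dimension. All sets and functions are Borel, and $s_U$ denotes the restriction of $s$ to $U\subseteq F$.

A *domain* has a start distribution and $k\ge1$ options. An option $o$ has a precondition $\mathrm{Pre}(o)\subseteq S$, a mask $M\in\mathcal M$, and an effect distribution. Executing $o$ at $s$ yields a state $s'$ in which $s_M$ has been replaced by an independent draw from that distribution. We use this rule to define $s'$ even when $s\notin\mathrm{Pre}(o)$.

The domain is *$\kappa$-bounded* if there is a product probability measure $\mu=\bigotimes_f\mu_f$ such that the start distribution and each effect distribution have density at most $\kappa$ with respect to the corresponding marginal of $\mu$. We write $\rho_o$ for the effect density of $o$. If all these distributions are independent across factors, averaging their marginals gives $\kappa\le(k+1)^n$.

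Unless a policy is specified, expectations, entropies $H$ and mutual informations $I$ refer to $s\sim\mu$. Entropy is measured in nats.

### Rates of Growth

Write $g^{(j)}$ for the $j$-fold iterate of $g$. The Ackermann hierarchy is defined by
$$A_1(x)=2^x,\qquad A_{r+1}(x)=A_r^{(x)}(1).$$
A function *has level $r$* if it is bounded by a fixed iterate of $A_r$. We use the following standard facts.

- Each level contains the lower ones and is closed under composition. Polynomials and $8^x$ have level 1.
- $A_r^{(j)}(x)\le A_{r+1}(j+x)$.
- If $g$ has level $r$ and $a,b$ are constants, then $A_{r+1}(t)>g(at+b)$ for large $t$.

## Symbols and Policies

A *policy* observes the whole low-level history, and either stops or selects an executable option. It runs for at most $T$ steps. Throughout, $0<\varepsilon\le1$.

**Definition 1.** *A vocabulary of size $m$ is a map $\phi:S\to\{0,1\}^m$ whose coordinates include the indicator of every precondition. A model assigns a distribution $P(\cdot\mid q,o)$ on $\{0,1\}^m$ to each symbolic state $q$ and option $o$. A goal is a set $g\subseteq\{0,1\}^m$.*

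Any further sets that the designer wants named can be listed with the preconditions and counted in $k$.

**Definition 2.** *A vocabulary is $(\varepsilon,T)$-adequate if it has a model with the following property. For every goal, the policy obtained by dynamic programming in the model reaches the goal within $T$ steps with probability at most $\varepsilon$ below that of any policy.*

**Definition 3.** *The prediction error of a model is the total variation distance*
$$e_o(s)=\max_g\big|\Pr[\phi(s')\in g\mid s,o]-P(g\mid\phi(s),o)\big|.$$
*A vocabulary is $(\varepsilon,T)$-Markov if it has a model such that, under every policy, the expected sum of $e_{o_t}(s_t)$ over the executed steps $t<T$ is at most $\varepsilon$.*

Both definitions quantify over policies, which can steer toward states where the model is poor. The following lemma limits their ability to do so.

**Lemma 1.** *In a $\kappa$-bounded domain, under any policy and for any $t<T$, we have $\Pr[s_t\in B]\le D\mu(B)$ for all $B\subseteq S$, where $D=(kT\kappa)^n$.*

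*Proof.* Draw in advance the start state and one outcome of each option for each of the first $T-1$ steps. These are at most $kT$ independent samples. The state $s_t$ takes each factor from one of them, so it equals one of at most $(kT)^n$ fixed combinations of samples. The density of each combination is a product of at most $n$ marginal densities, each at most $\kappa$. Apply a union bound. ∎

For the upper bounds we set
$$x=\lceil k+\kappa+T+1/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{8kTD},\qquad \eta=\frac{\delta^2}{2^{n+2}\kappa^2}.$$
Thus $1/\eta=x^{O(n)}$.

## Symbols for Near-Optimal Planning

Both of our constructions sort propositions by the factors they read. Fix a family of nonempty subsets of $F$, called *nodes*, that includes $F$. A *labeling* assigns to each node $U$ a finite list $c_U$ of bits, each a function of $s_U$. Together these bits form the vocabulary $\phi$.

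Write $c_{<U}$ for the labels of the nodes strictly inside $U$, and $c_{\not\supseteq U}$ for those of the nodes not containing $U$. Write $\phi_R$ for the labels of the nodes contained in $R$. The *potential* of $U$ is
$$\Psi_U=H(c_U\mid c_{<U}).$$
It never increases when bits are appended at other nodes.

In the *initial labeling*, $c_F$ lists the preconditions and the binary digits of each $\lfloor\rho_o/\delta\rfloor$, and all other labels are empty. Its size is $x^{O(n)}$. We only ever append bits, so the rounded density $\tilde\rho_o=\delta\lfloor\rho_o/\delta\rfloor$ is always a function of $\phi$.

New bits will come from fixing some arguments of a function. For a function $h$ on $S$ and a value $z$ of $s_{F\setminus U}$, put $h^z(s_U)=h(s_U,z)$. We discard constant functions instead of appending them.

**Lemma 2.** *For every node $U$ and finite-valued $h$, there is a $z$ with $H(c_U\mid h^z)\le H(c_U\mid h)$.*

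*Proof.* Since $\mu$ is a product measure, the average of the left side over $z$ is $H(c_U\mid h,s_{F\setminus U})$. ∎

**Lemma 3.** *If $R\subseteq F$ and $X$ is a function of $s_R$, then*
$$I(\phi;X\mid\phi_R)\le\sum_{U\not\subseteq R}\big(\Psi_U-H(c_U\mid X,c_{\not\supseteq U})\big).$$

*Proof.* List the nodes $U\not\subseteq R$ by nondecreasing cardinality and apply the chain rule. The term for $U$ is $H(c_U\mid W)-H(c_U\mid X,W)$, where $W$ consists of $\phi_R$ and the earlier labels. This $W$ includes $c_{<U}$ and is included in $c_{\not\supseteq U}$. ∎

**Theorem 1.** *Every $\kappa$-bounded domain has an $(\varepsilon,T)$-adequate vocabulary of size $x^{O(n2^n)}$.*

*Proof.* Take all nonempty subsets of $F$ as nodes, and begin with the initial labeling. Suppose that a node $U$, a mask $M$ meeting $U$, and a bit $h$ depending only on $s_{F\setminus M}$ satisfy
$$\Psi_U>H(c_U\mid h,c_{\not\supseteq U})+2\eta.\tag{1}$$
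We then *repair* $U$. Apply Lemma 2 to $(h,c_{\not\supseteq U})$. Append $h^z$ at $U\setminus M$, and append $c_V^z$ at $U\cap V$ for every $V$ incomparable with $U$. This lowers $\Psi_U$ by more than $\eta$. Repeat for as long as (1) has a solution.

*Size.* Appending a bit at $U$ raises $\Psi_U$ by at most 1. At any time, therefore, $U$ has been repaired at most $|c_U|/\eta$ times, where $|c_U|$ is the current length of its label.

Let $\Lambda_j$ be the current number of bits at nodes of cardinality at least $j$. Nodes of cardinality $j<n$ receive bits only from repairs of larger nodes. One repair gives them at most $1+\Lambda_{j+1}$ bits, because $|V|>|U\cap V|$ for incomparable $U,V$. Hence
$$\Lambda_j\le\Lambda_{j+1}+\Lambda_{j+1}(1+\Lambda_{j+1})/\eta\le3\Lambda_{j+1}^2/\eta.$$
Since $\Lambda_n$ never changes, $\Lambda_1\le(3\Lambda_n/\eta)^{2^{n-1}}$ throughout. The process therefore stops, with a vocabulary of the stated size.

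*Accuracy.* Let $o$ have mask $M$, and put $R=F\setminus M$. For $v:\{0,1\}^m\to[0,1]$, let
$$u=\mathbb E[v(\phi)\mid s_R]-\mathbb E[v(\phi)\mid\phi_R],$$
and let $h\in\{-1,1\}$ be the sign of $u$. Since (1) has no solution, Lemma 3 gives $I(\phi;h\mid\phi_R)\le2^{n+1}\eta$. By Pinsker's inequality,
$$\mathbb E|u|=\mathbb E\,\mathrm{Cov}(h,v(\phi)\mid\phi_R)\le\sqrt{2I(\phi;h\mid\phi_R)}\le\delta/\kappa.\tag{2}$$

The expected value of $v$ after executing $o$ is $K_ov(s)=\mathbb E[\rho_o\,v(\phi)\mid s_R]$. Replace $\rho_o$ by $\tilde\rho_o$ and apply (2) to $\tilde\rho_ov/\kappa$. This shows that $K_ov$ is within $2\delta$, in $L^1(\mu)$, of a function of $\phi$. It is therefore within $4\delta$ of its conditional expectation given $\phi$.

Let $P(\cdot\mid q,o)$ be the law of $\phi(s')$ given $\phi(s)=q$, for $s\sim\mu$, defined arbitrarily when $q$ has probability zero. Writing $P_ov(q)$ for the mean of $v$ under this law, we have
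$$\mathbb E|K_ov(s)-P_ov(\phi(s))|\le4\delta\quad\text{for all }o,v.\tag{3}$$

*Planning.* Given a goal $g$, put $v_T=\mathbf 1_g$. For $t<T$, put $v_t=1$ on $g$. Elsewhere let $v_t$ be the maximum of $P_ov_{t+1}$ over executable options, or 0 if there are none.

Consider any policy, halted on reaching $g$, and let $\tau\le T$ be the time at which it stops. Then
$$\mathbb E\,v_\tau(\phi(s_\tau))-\mathbb E\,v_0(\phi(s_0))=\mathbb E\sum_{t<\tau}\big(K_{o_t}v_{t+1}(s_t)-v_t(\phi(s_t))\big).$$
By (3) and Lemma 1, the right side is at most $4\delta kTD=\varepsilon/2$. For the greedy policy it is also at least $-\varepsilon/2$. The probability of success is at most $\mathbb E\,v_\tau(\phi(s_\tau))$, with equality for the greedy policy. So no policy beats the greedy one by more than $\varepsilon$. ∎

## Constructing a Markov Vocabulary

In (3), the states at which the model errs may depend on $v$. Definition 3 moves the maximum over $v$ inside the expectation. The cost of doing so depends on how the masks overlap.

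### Defining Mask Depth

Say that a factor $f$ is *below* $f'$ if every mask containing $f$ also contains $f'$. This is a partial order, and masks are upward closed in it. Call two factors *adjacent* if they are incomparable, so that each can be overwritten while the other survives. Connectedness and components of a set of factors refer to the graph that adjacency induces on that set.

The components of a set are linearly ordered, each lying wholly below the next. Indeed, factors in different components are comparable. If $f$ is below a factor $f'$ of another component, then so is every neighbor of $f$ in its own component, since otherwise that neighbor would lie above $f$. The symmetric statement holds for the neighbors of $f'$.

**Definition 4.** *The depth of the empty set is 0, and that of a single factor is 1. The depth of a disconnected set is the largest depth of its components. For a connected set $C$ with $|C|\ge2$,*
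$$\mathrm{depth}(C)=1+\max\{\mathrm{depth}(C\setminus M):M\in\mathcal M,\ M\cap C\ne\emptyset\}.$$
*The depth of the mask family is $d=\mathrm{depth}(F)$.*

A connected set with at least two factors has depth at least 2, since some mask meets it without containing it.

Depth is also monotone under inclusion, by induction on the size of the larger set. A component $C'$ of the smaller set lies in a component $C$ of the larger. If $|C'|\ge2$, then any mask $M$ meeting $C'$ meets $C$, and $C'\setminus M\subseteq C\setminus M$.

### Choosing the Nodes

For nonempty $U$, let $\mathrm{top}(U)$ be its highest component, and put
$$\mathrm{base}(U)=U\setminus\mathrm{top}(U),\qquad\mathrm{rank}(U)=\mathrm{depth}(\mathrm{top}(U))\le d.$$
From now on, the nodes are the nonempty sets obtainable from $F$ by repeatedly applying $U\mapsto\mathrm{base}(U)$ and $U\mapsto U\setminus M$ for $M\in\mathcal M$. Every node is downward closed.

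**Lemma 4.** *Let $U$ and $V$ be nodes.*

1. *A mask $M$ that meets $U$ meets $\mathrm{top}(U)$, and $U\setminus(M\cap\mathrm{top}(U))$ equals $U\setminus M$ or $\mathrm{base}(U)$.*
2. *If $V$ meets $\mathrm{top}(U)$, then $V\supseteq\mathrm{base}(U)$.*
3. *If $V\not\supseteq U$, then $U\cap V$ is contained in $\mathrm{base}(U)$, or in $U\setminus M$ for a mask $M$ meeting $U$.*
4. *If $V\subsetneq U$ and $V$ meets $\mathrm{top}(U)$, then $\mathrm{rank}(V)<\mathrm{rank}(U)$.*

*Proof.* A mask meeting $\mathrm{base}(U)$ contains $\mathrm{top}(U)$, which gives part 1. Part 2 holds because $V$ is downward closed.

For part 3, take a derivation $F=V_0,\dots,V_j=V$ and the first $i$ with $V_i\not\supseteq U$. If $V_i=V_{i-1}\setminus M$, then $M$ meets $U$ and $U\cap V\subseteq U\setminus M$. Otherwise $V_i=\mathrm{base}(V_{i-1})$. In that case the nonempty set $U\setminus V_i$ lies wholly above $U\cap V_i$, so it contains $\mathrm{top}(U)$. Hence $U\cap V\subseteq\mathrm{base}(U)$.

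For part 4, put $C=\mathrm{top}(U)$. By parts 3 and 1, $V\subseteq U\setminus M$ for some mask $M$ meeting $C$. In particular $|C|\ge2$. The set $V\cap C$ lies wholly above the rest of $V$, so $\mathrm{top}(V)\subseteq C\setminus M$. Thus $\mathrm{rank}(V)\le\mathrm{depth}(C\setminus M)<\mathrm{depth}(C)$. ∎

### Settling the Nodes

For a node $U$ and a mask $M$ meeting it, put
$$Y_U=\big(c_V:V\text{ meets }\mathrm{top}(U),\ V\not\supseteq U\big),\qquad X_{U,M}=s_{F\setminus(M\cap\mathrm{top}(U))}.$$

**Definition 5.** *A node $U$ is settled if $\Psi_U\le H(c_U\mid Y_U,X_{U,M})+2\eta$ for every mask $M$ meeting $U$.*

The right side involves only the labels of nodes meeting $\mathrm{top}(U)$. Hence *a settled node $U$ stays settled when bits are appended at nodes disjoint from $\mathrm{top}(U)$*. This is what allows a bound in terms of $d$ instead of $n$.

**Lemma 5.** *Suppose that the labeling has size at most $b$, for an integer $b\ge1/\eta$, and that $U$ is unsettled. By appending bits at nodes strictly inside $U$, we can lower $\Psi_U$ by more than $\eta$ while keeping the size at most $8^b$. If $U$ has rank 1, it then remains settled for as long as $c_U$ is unchanged.*

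*Proof.* Let $M$ violate Definition 5, and put $X=X_{U,M}$ and $Y=(c_U,Y_U)$. Round each probability $\Pr[Y=y\mid X]$ up to a multiple of $\eta2^{-b}$, and let $h(X)$ record the results. There are at most $2^b$ of them, each with at most $b2^b+2\le4^b$ possible values. So $h$ needs at most $2b2^b$ bits.

The rounded numbers sum to at most $1+\eta$. Normalizing them gives a distribution, determined by $h$, from which the law of $Y$ given $X$ has Kullback–Leibler divergence at most $\ln(1+\eta)\le\eta$. Hence $I(Y;X\mid h)\le\eta$, and the chain rule gives
$$H(c_U\mid Y_U,h)\le H(c_U\mid Y_U,X)+\eta.\tag{4}$$

Apply Lemma 2 to $(Y_U,h)$. By parts 1 and 3 of Lemma 4, each of $h^z$ and the labels $c_V^z$ in $Y_U^z$ is constant or can be appended at a node strictly inside $U$. Append them. The new $\Psi_U$ is at most the right side of (4), so it has fallen by more than $\eta$. The new size is at most $2b+2b2^b\le8^b$.

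If $U$ has rank 1, then $\mathrm{top}(U)$ is a single factor $f$. By part 2 of Lemma 4, $Y_U$ is always empty. Also $X_{U,M}=s_{F\setminus\{f\}}$ for every $M$ meeting $U$. The bound just obtained therefore settles $U$, and it persists while $c_U$ is unchanged. ∎

We again call this step a repair. Repairing one node can unsettle others, so the order of repairs matters.

**Lemma 6.** *Let $\mathcal A$ be a nonempty set of nodes with largest rank $r$. There is a function $G_{\mathcal A}$ of level $r$, independent of the domain and of $\eta$, with the following property. For every integer $b\ge1/\eta$, every labeling of size at most $b$ extends to one of size at most $G_{\mathcal A}(b)$ in which all members of $\mathcal A$ are settled. Bits are appended only at nodes strictly inside members of $\mathcal A$.*

*Proof.* We use induction on $|\mathcal A|$, and distinguish two cases.

*Case 1: some $B\in\mathcal A$ of rank $r$ lies strictly inside another member.* Let $\mathcal A'=\{U\in\mathcal A:U\supsetneq B\}$. By induction, first settle $\mathcal A'$ and then settle $\mathcal A\setminus\mathcal A'$. The size is bounded by a composition of two functions of level $r$.

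We check that each $U\in\mathcal A'$ stays settled during the second stage. Since $\mathrm{rank}(U)\le\mathrm{rank}(B)$, part 4 of Lemma 4 gives $B\subseteq\mathrm{base}(U)$. By part 2, every node meeting $\mathrm{top}(U)$ strictly contains $B$. No such node lies inside a member of $\mathcal A\setminus\mathcal A'$, so the second stage appends no bits to it.

*Case 2: no member of rank $r$ lies strictly inside another member.* Let $\mathcal B$ be the set of members of rank $r$. Repeat the following round: settle $\mathcal A\setminus\mathcal B$, if it is nonempty; then repair one unsettled member of $\mathcal B$, or stop if there is none.

The labels of $\mathcal B$ never change. Their potentials initially sum to at most $b$ and never increase, so there are at most $b/\eta\le b^2$ repairs in $\mathcal B$.

If $r\ge2$, each round applies a function of level $r-1$ to the size. For some constant $a$, the final size is at most
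$$A_{r-1}^{(a(b^2+1))}(b)\le A_r\big(a(b^2+1)+b\big),$$
which has level $r$. If $r=1$, then $\mathcal A=\mathcal B$ and each member is repaired at most once. The final size is then bounded by a fixed iterate of $b\mapsto8^b$. ∎

**Theorem 2.** *For every mask family of depth $d$, there is a function $G$ of level $d$ such that every $\kappa$-bounded domain with those masks has an $(\varepsilon,T)$-Markov vocabulary of size at most $G(x)$.*

*Proof.* Begin with the initial labeling and settle all nodes using Lemma 6. This gives the size bound.

Let $o$ have mask $M$, and put $R=F\setminus M$. If $U\not\subseteq R$, then $X_{U,M}$ determines both $s_R$ and the label of every node disjoint from $\mathrm{top}(U)$. Therefore
$$H(c_U\mid s_R,c_{\not\supseteq U})\ge H(c_U\mid Y_U,X_{U,M})\ge\Psi_U-2\eta.$$
Lemma 3 gives $I(\phi;s_R\mid\phi_R)\le2^{n+1}\eta$. Let $L_s$ and $\bar L_s$ be the conditional laws of $\phi$ given $s_R$ and given $\phi_R$, respectively. Pinsker's inequality gives $\mathbb E\|L_s-\bar L_s\|_1\le\delta/\kappa$.

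The law of $\phi(s')$ is within $\delta$, in $\ell^1$, of the vector with entries $\tilde\rho_o(q)L_s(q)$. On average over $s$, it is thus within $2\delta$ of the vector with entries $\tilde\rho_o(q)\bar L_s(q)$, which depends only on $\phi(s)$.

Let $P(\cdot\mid\phi(s),o)$ be a probability vector nearest to this last vector in $\ell^1$. That at most doubles the distance, and total variation is half of $\ell^1$ distance, so $\mathbb E\,e_o\le2\delta$. By Lemma 1, the expected total error of any policy is at most $2\delta kTD\le\varepsilon$. ∎

## Forcing a Large Vocabulary

We now show that level $d$ is necessary. The argument applies to all vocabularies, whichever factors their propositions read.

Let each $S_f$ be $[0,1)$, and let $\mu$, the start distribution and all effects be uniform. Write $s_f[m]$ for the first $m$ binary digits of $s_f$. For each mask $M$, include an option $o_M$ with that mask that is always executable. Further options, with any masks from $\mathcal M$, will serve only to put their preconditions into the vocabulary. Set
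$$\alpha=1/20,\qquad\theta=\alpha2^{-n},\qquad\varepsilon_n=\theta^{n+2}.$$

The proof is a very long chain of deductions about what a vocabulary must encode. To keep errors from accumulating, we make every deduction on one set of states.

**Lemma 7.** *For every $(\varepsilon_n,1)$-Markov vocabulary and its model, there is a set $\Gamma$ with $\mu(\Gamma)\ge1/2$ such that, for all $s\in\Gamma$ and $M\in\mathcal M$,*
$$e_{o_M}(s)\le\alpha\quad\text{and}\quad\Pr[s'\notin\Gamma\mid s,o_M]\le\alpha.$$

*Proof.* Let $Z$ be the set on which some $e_{o_M}$ exceeds $\alpha$. Each $e_{o_M}$ has mean at most $\varepsilon_n$, so $\mu(Z)\le2^n\varepsilon_n/\alpha=\theta^{n+1}$.

For $J\subseteq F$, let $p_J(s)$ be the probability of landing in $Z$ when the factors in $J$ are redrawn uniformly. Define
$$\Gamma=\{s:p_J(s)<\theta^{|J|}\text{ for every }J\subseteq F\}.$$
The condition for $J=\emptyset$ says that $\Gamma$ avoids $Z$. Markov's inequality gives $\mu(S\setminus\Gamma)\le2^n\theta^{-n}\mu(Z)\le\alpha$.

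Now execute $o_M$ at $s\in\Gamma$. If $M\subseteq J$, then $p_J(s')=p_J(s)$. Otherwise $p_J(s')$ has mean $p_{J\cup M}(s)<\theta^{|J|+1}$, so the condition for $J$ fails with probability at most $\theta$. Sum over $J$. ∎

Call a function on $S$ *known* if it agrees on $\Gamma$ with a function of $\phi$. Every precondition is known. A list of functions *forces* $y$ if, for every $\phi$ and $\Gamma$ as in Lemma 7, $y$ is known whenever the whole list is. Forcing is transitive.

**Lemma 8.** *Let $f\in M\in\mathcal M$ and $m\ge3$. Let $y$ be a list of at most $2^{m-3}$ bits depending only on $s_W$, where $W\cap M=\emptyset$. Then there is a single bit $w$, depending only on $s_{W\cup\{f\}}$, such that $(s_f[m],w)$ forces $y$.*

*Proof.* Put $\ell=2^m$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of $\{0,1\}^\ell$. A greedy choice (Gilbert 1952) therefore gives $2^{\ell/8}$ words at pairwise distance at least $\ell/4$. Assign distinct words to the values of $y$. Let $w(s)$ be the letter in position $s_f[m]$ of the word assigned to $y(s)$.

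Suppose that $\pi=(s_f[m],w)$ is known but $y$ is not. Then there are $s,\tilde s\in\Gamma$ with $\phi(s)=\phi(\tilde s)$ and $y(s)\ne y(\tilde s)$. Execute $o_M$ at each. The model makes the same prediction for both, so the two resulting laws of $\phi$ are within $2\alpha$ in total variation. Each outcome lies in $\Gamma$ with probability at least $1-\alpha$, so the two laws of $\pi$ are within $4\alpha=1/5$.

However, $o_M$ preserves $y$ and redraws $s_f[m]$ uniformly. The laws of $\pi$ are thus uniform on the graphs of two distinct codewords, and their distance is at least $1/4$. This is a contradiction. ∎

In particular, if $f$ and $f'$ are adjacent, then $s_f[m]$ and one further bit, depending only on those two factors, force $s_{f'}[2^{m-3}]$. We call this a *transfer*. The lemma gives more when $y$ is itself a list of bits that forces something else.

**Lemma 9.** *Put $m_0=n+9$, and let $C$ be connected with depth $r\ge2$. There is an $f\in C$ such that, for every $t\ge1$, some list of at most $m_0+nt$ bits depending only on $s_C$ forces $s_f[A_r(t)]$.*

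*Proof.* It suffices to find $f$ such that, for each $m\ge m_0$, the prefix $s_f[m]$ and at most $n$ further bits depending only on $s_C$ force $s_f[A_{r-1}(m)]$. We can then begin with $s_f[m_0]$ and apply this step $t$ times, since $A_{r-1}^{(t)}(m_0)\ge A_r(t)$. For $m\ge m_0$ we have
$$m_0+nm\le m^2\le2^{m-3}.\tag{5}$$

We use induction on $r$. If $r=2$, take adjacent $f,f'\in C$, and transfer from $f$ to $f'$ and back. This uses $2\le n$ bits, and forces a prefix of $s_f$ of length $2^{2^{m-3}-3}\ge2^m$.

If $r\ge3$, Definition 4 supplies a mask $M$ meeting $C$ and a component $C'$ of $C\setminus M$ with depth $r-1$. Choose $f\in M\cap C$, and let $f'\in C'$ be given by induction. Taking $t=m$ in the inductive hypothesis, some list $y$ of at most $m_0+nm$ bits, depending only on $s_{C'}$, forces $s_{f'}[A_{r-1}(m)]$.

By (5) and Lemma 8, the prefix $s_f[m]$ and one further bit force $y$. Now transfer along a path in $C$ from $f'$ to $f$. This takes at most $n-1$ more bits and never shortens the prefix. ∎

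**Theorem 3.** *Let the mask family have depth $d\ge2$. For every $t\ge1$, there is a 1-bounded domain with at most $|\mathcal M|+n+9+nt$ options in which every $(\varepsilon_n,1)$-Markov vocabulary has size at least $A_d(t)-1$.*

*Proof.* Apply Lemma 9 to a component of $F$ with depth $d$, and make each bit in the resulting list the precondition of a further option. Then $s_f[A_d(t)]$ is known for some $f$. If the vocabulary has size $m$, this prefix takes at most $2^m$ values on $\Gamma$. Hence $1/2\le\mu(\Gamma)\le2^{m-A_d(t)}$. ∎

**Corollary 1.** *Fix a mask family of depth $d$. Over $\kappa$-bounded domains, the worst-case size of a smallest $(\varepsilon,T)$-Markov vocabulary, as a function of $x$, has level $d$ and no lower level. If $F$ is connected and $n\ge2$, then for $\kappa=T=1$ and $\varepsilon=\varepsilon_n$ that size is $A_d(\Theta(k))$, with constants depending on the family.*

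*Proof.* Theorems 2 and 3 give the first statement and the lower bound in the second.

For the remaining upper bound, note that all densities equal 1. The initial labeling therefore needs only the $k$ preconditions, and options with the same mask can share their model. The one-step error of any policy is then at most $\sum_M\mathbb E\|L_s-\bar L_s\|_1\le2^n\sqrt{2^{n+2}\eta}$, so we may choose $\eta$ depending only on $n$.

By part 4 of Lemma 4, $F$ is the only node of rank $d$. Case 2 of Lemma 6 thus ends after $O(k)$ rounds, each of level $d-1$. This gives size $A_d(O(k))$. ∎

## Mask Depth in Example Domains

Table 1 evaluates Definition 4 on several families.

| Masks | Factors | Depth |
|---|---|---|
| Any nested family | $n$ | 1 |
| All complements of single factors | $n\ge2$ | 2 |
| $\{l\},\{r\},\{b,l,r\}$ | 3 | 2 |
| $\{l\},\{r\},\{b,l\}$ | 3 | 3 |
| Any family containing all singletons | $n$ | $n$ |

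*Table 1: Mask families and their depths.*

The third and fourth rows describe a robot with a base $b$ and two arms $l$ and $r$. If moving the base disturbs both arms, the components are $\{b\}$ and $\{l,r\}$, and the worst case is of tower type. If it disturbs only the left arm, all three factors are connected, and removing $\{l\}$ leaves the adjacent pair $\{b,r\}$. Shrinking one mask has raised the worst case by a full level.

In the continuous playroom of Konidaris, Kaelbling, and Lozano-Pérez (2014), each of the six factors is changed alone by some partitioned option, so the masks have depth 6. The playroom's own preconditions are simple, and Theorem 3 does not apply to them. The theorem does show that its masks alone guarantee nothing below level 6.

## Related Work

Konidaris, Kaelbling, and Lozano-Pérez (2014) introduced the masks and factors used here, and later developed a probabilistic version of their framework (2018). Rodriguez-Sanchez and Konidaris (2024) study abstractions that predict the next low-level state exactly, and tie their finiteness to a subgoal property. Ahmetoglu et al. (2025) characterize when an abstraction built from skills is Markov and approximately model-preserving, including for factored skills. We know of no earlier result in this line that relates the size of an approximately Markov vocabulary to the masks.

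Definition 3 is an averaged, total-variation form of approximate homogeneity (Dean, Givan, and Leach 1997; Abel, Hershkowitz, and Littman 2016). The planning step of Theorem 1 is a standard error-propagation argument, in which Lemma 1 supplies a concentrability bound (Munos and Szepesvári 2008).

Our methods come from the theory of regularity lemmas. The entropy-increment argument follows Tao (2006a), and Theorem 1 is in the spirit of weak regularity (Frieze and Kannan 1999). Attaching labels to subsets of coordinates, and fixing the remaining coordinates, are standard in hypergraph regularity (Rödl and Skokan 2004; Tao 2006b; Gowers 2007). A recent preprint also states a regularity lemma in terms of prediction (arXiv:2612.44363). When all singletons are masks, level $n$ is the upper bound that this theory suggests. The link between nested loops and rates of growth goes back to Meyer and Ritchie (1967).

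The closest lower bounds are those of Gowers (1997), Garbe and Hladký (2024), and Moshkovitz and Shapira (2019). Gowers showed that graph regularity requires towers, and Garbe and Hladký showed that this remains so when only degrees must be regular. Our transfers adapt the code-like refinement step in those proofs.

Moshkovitz and Shapira proved that regularity for $n$-uniform hypergraphs requires level $n$, even with a fixed error parameter. From them we take the idea of using a hard instance of lower arity as the object that the next level must resolve. Their theorem concerns layered partitions that are tested against all large subsets. Theorem 3 concerns arbitrary partitions of the product space, tested only through transition probabilities. The depth invariant, the schedule in Lemma 6, and the resulting classification of all mask families appear to be new.

## Discussion and Conclusions

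Under a bounded-density assumption, the finiteness of symbolic representations for abstract subgoal options survives feedback in approximate form. The masks determine the worst-case level of growth of a Markov vocabulary. For a fixed number of factors, near-optimal planning needs only polynomially many propositions, whatever the masks. A learner that refines its symbols until they pass a total-variation Markov test may therefore construct vastly more of them than planning requires. Condition (3) is a much cheaper criterion that still guarantees good policies.

These results have several limits. The upper bounds prove existence and count propositions; they do not give efficient learning algorithms or compact operator descriptions. They also exclude effects that tie one continuous factor deterministically to another. The preconditions in Theorem 3 are finite decision trees, but enormous ones. That theorem also concerns symbols with fixed groundings in the current state, so it does not cover representations with a clock or other memory. We leave open whether mask depth still gives the correct level when effects may be arbitrarily correlated.
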